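\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newcommand{\pdl}{\textnormal{PDL}}
\newcommand{\EXP}{\textnormal{EXPTIME}}
\newcommand{\true}{\mathord{\mathtt{true}}}
\newcommand{\win}{\mathit{win}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\link}{\curvearrowright}
\newcommand{\diam}[1]{\mathord{\langle#1\rangle}}
\newcommand{\bokz}[1]{\mathord{\lbrack#1\rbrack}}

\begin{document}

\begin{frontmatter}

\title{A Hierarchy of Decidable Non-Context-Free Extensions of PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Satisfiability of Propositional Dynamic Logic (PDL) is complete for exponential time, and for doubly exponential time if programs are given by visibly pushdown automata. G\"oller and Nowotka showed that the natural next step, to multi-stack visibly pushdown automata with boundedly many phases, yields a highly undecidable logic. We show that the two decidable logics are nevertheless the first two levels of an infinite hierarchy. Level $c$ uses automata whose input letters steer a head through a tree, crossing each edge at most $c$ times. As in the visibly pushdown case, all automata in a formula must agree on the action of each letter. The automata are determinizable, are closed under Boolean operations, concatenation and star, and accept non-context-free languages for $c\geq3$. We prove that, for every $c\geq1$ and every fixed number of edge sorts, satisfiability at level $c$ is complete for $c$-fold exponential time. The letter-to-letter images of the languages in the hierarchy are exactly the multiple context-free languages. As an application, PDL over multi-stack automata becomes decidable if every letter carries a phase number and the automata accept only words in which these numbers do not decrease.
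\end{abstract}

\end{frontmatter}

\section{Introduction}

In Propositional Dynamic Logic (PDL), a formula $\diam{L}\varphi$ states that some path with a label in the regular language $L$ leads to a world that satisfies $\varphi$. Satisfiability is \EXP-complete \cite{FL79,Pratt80}. Since regular languages cannot describe recursive or concurrent programs, it has long been asked how far the class of programs can be enlarged without losing decidability.

The early answers concern individual languages. Adding $\{a^mba^m\mid m\geq0\}$ makes the logic undecidable \cite{HPS83}, while adding $\{a^mb^m\mid m\geq0\}$ does not \cite{KP83}. Harel and Raz \cite{HR93} found further decidable cases, among them the non-context-free language $\{a_1^ma_2^ma_3^m\mid m\geq0\}$. L\"oding, Lutz and Serre \cite{LLS07} passed from single languages to a whole class. They proved that PDL over the visibly pushdown automata (VPAs) of Alur and Madhusudan \cite{AM04} is $2$-\EXP-complete.

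La Torre, Madhusudan and Parlato \cite{LMP07} asked whether decidability extends to their $k$-phase multi-stack visibly pushdown automata ($k$-MVPAs), which accept non-context-free languages and keep many properties of VPAs. G\"oller and Nowotka \cite{GN07} showed that it does not, even for two stacks and two phases. The reason is that a formula may start automata at every world of a path. Each of them makes only two phases, but their overlapping runs carry data back and forth between the stacks forever. Later work varied the logic around VPAs, for instance by fixpoints \cite{BL21} or by features of description logics \cite{Bed24}. We are not aware of a published class of programs that goes beyond the context-free languages, is closed under the Boolean and regular operations, and has a decidable PDL.

We give an infinite hierarchy of such classes. A \emph{$c$-crossing visibly tree-stack automaton} ($c$-VTSA) moves a head through a growing tree and writes on the edges that it crosses. Each input letter either leaves the head in place or specifies an edge sort and a crossing number between $1$ and $c$. For $c=1$ these are the finite automata. For $c=2$ and one sort they are the VPAs, a call being the first crossing of an edge and the matching return the second. Let $\pdl[c,n]$ be PDL over $c$-VTSAs with tests, where all automata in a formula use one alphabet with $n$ sorts. Our main result is that
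\begin{quote}
for all fixed $c,n\geq1$, satisfiability of $\pdl[c,n]$ is $c$-\EXP-complete.
\end{quote}
The cases $c=1$ and $c=2$, $n=1$ are the two completeness theorems cited above, and level $3$ contains the language of Harel and Raz. At every level the automata can be determinized, and they are closed under Boolean operations, concatenation and star.

We also determine the reach of the hierarchy. The context-free languages are the letter-to-letter images of the visibly pushdown languages \cite{AM04}. In the same sense, our automata yield exactly the multiple context-free languages \cite{SMFK91}. As for VPAs, the decidability result concerns the languages before their letters are identified. No more languages can be obtained from any class of words with an additional relation of bounded degree that is definable in monadic second-order logic (MSO) and has a decidable MSO theory. Finally, we return to the question of \cite{LMP07}. We give a sufficient condition on a regular, factor-closed restriction of multi-stack words under which PDL is decidable. It holds when the letters carry phase numbers that may not decrease.

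Our storage is an input-driven variant of Denkinger's restricted tree stacks \cite{Den16}, which characterize the multiple context-free languages. Clairambault and Murawski \cite{CM19} related such storages to linear recursion schemes, whose trees have decidable MSO theories. Games on multi-stack systems with $k$ phases are decidable \cite{Seth09} and $k$-\EXP-complete \cite{MW20}. All these results concern one machine that is started once. In PDL, unboundedly many nondeterministic runs overlap. Our storage is designed so that they all use the same tree, and determinization merges them into one run. We solve the resulting game by removing one crossing at a time with Walukiewicz's technique of announcing return states \cite{Wal01}. The lower bound uses Stockmeyer's nested counters \cite{Sto74}.

Section~\ref{S Automata} introduces the automata and Section~\ref{S Logic} the logic. The main result is proved in Section~\ref{S Main}. Sections~\ref{S MCFL} and~\ref{S Stacks} treat multiple context-free languages and multi-stack automata.

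\section{$c$-Crossing Visibly Tree-Stack Automata}\label{S Automata}

We write $[n]=\{1,\ldots,n\}$, and $\varepsilon$ for the empty word. Fix $c,n\geq1$. A \emph{$(c,n)$-alphabet} is a finite set $\Sigma$ in which each letter is either \emph{internal} or a \emph{move}. Every move has a \emph{type} $(b,i)\in[n]\times[c]$, with \emph{sort} $b$ and \emph{index} $i$.

A word over $\Sigma$ operates a \emph{tree stack}. This is a finite undirected tree whose nodes are called \emph{cells}. One cell is \emph{current}. Each cell has a \emph{slot} $(b,i)$ for all $b\in[n]$ and $i\in[c-1]$, which is empty or points to an adjacent cell. To avoid case distinctions we also speak of slots $(b,0)$ and $(b,c)$. They are always empty, and assignments to them are void.

Initially there is a single cell, with empty slots. Internal letters do nothing. A move of type $(b,i)$ at the current cell $v$ acts in two steps.
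\begin{enumerate}
\item If slot $(b,i-1)$ of $v$ points to a cell $u$, this slot is emptied. Otherwise a new cell $u$ with empty slots is created and joined to $v$ by an edge.
\item Slot $(b,i)$ of $u$ is set to point to $v$, whatever it contained before, and $u$ becomes current.
\end{enumerate}
We say that the move \emph{crosses} the edge $\{v,u\}$. An existing edge can only be crossed by using up the slot that its previous crossing has set. Hence the crossings of an edge have the same sort and consecutive indices, and there are at most $c$ of them.

For positions $s<t$ of a word we write $s\link t$, and call $t$ \emph{linked to} $s$, if $s$ and $t$ are consecutive crossings of one edge. Since the cells form a tree, $s$ is then the most recent departure from the cell that $t$ enters. Inserting or deleting internal letters does not affect the links.

\begin{defn}\label{D VTSA}
A \emph{$c$-VTSA} over $\Sigma$ is a tuple $M=(Q,Q_I,\Gamma,\delta,Q_F)$. Here $Q$ is a finite set of states, $Q_I,Q_F\subseteq Q$ are the initial and final states, and $\Gamma$ is a finite set of symbols that contains $\bot$. The set $\delta$ consists of transitions $(q,a,q')$ for internal letters $a$ and transitions $(q,a,\gamma,\gamma',q')$ for moves $a$. The latter \emph{read} $\gamma\in\Gamma$ and \emph{write} $\gamma'\in\Gamma$.
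\end{defn}

A \emph{run} on $a_1\cdots a_m$ consists of states $q_0\in Q_I,q_1,\ldots,q_m$ and transitions $\tau_t$ from $q_{t-1}$ to $q_t$ on $a_t$. For a move $a_t$ we require that $\tau_t$ reads the symbol written by $\tau_s$ if $s\link t$, and reads $\bot$ if there is no such $s$. The language $L(M)$ consists of the words that have a run with $q_m\in Q_F$. We call $M$ \emph{deterministic} if it has one initial state and exactly one transition for each state, letter and, in the case of a move, symbol read.

For $c=1$ there are no links. For $c=2$ and $n=1$, the links match the letters of index $1$ with those of index $2$ like calls and returns, so we obtain the VPAs.

\begin{exmp}\label{E Sweeps}
Let $y_1\cdots y_h$ be a word with $h\leq c$ in which $y_i$ consists of $m\geq1$ letters of type $(1,i)$. Then $y_1$ creates a path with $m$ edges, and each further $y_i$ \emph{sweeps} over this path in the direction opposite to $y_{i-1}$. The $t$-th letter of $y_i$ is linked to the $t$-th last letter of $y_{i-1}$. A deterministic automaton can check that the sweeps have equal lengths: it marks the first crossing of each sweep and requires the next sweep to end exactly at the mark. In particular, $\{a_1^m\cdots a_c^m\mid m\geq0\}$ is accepted by a $c$-VTSA.
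\end{exmp}

An automaton that is started in the middle of a word sees the same links as one that is started at the beginning.

\begin{prop}\label{P Factor}
The links of a word $y$ are exactly the links of $xyz$ that have both ends in $y$.
\end{prop}
\begin{pf}
Compare the small tree stack operated by $y$ alone with the large one operated by $xy$. Call a nonempty slot of the large one \emph{young} if it was set during $y$. We claim that, after each prefix of $y$, the small cells can be identified with the large cells that have been current since the end of $x$, in such a way that the current cells agree and the nonempty small slots are exactly the young slots.

If the next move uses a young slot, both tree stacks do the same. Otherwise the small one creates a cell. The large one creates a cell or crosses an edge that has not been crossed during $y$. As it is a tree, it enters a cell that has not been current since the end of $x$, and this cell has no young slots. Step (2) is the same on both sides, so the claim is preserved. Finally, a move is linked to a position of $y$ exactly if it uses a young slot.
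\qed\end{pf}

The following construction combines the summaries of \cite{AM04} with crossing sequences \cite{Hen65}.

\begin{prop}\label{P Det}
Let $M$ be a $c$-VTSA with state set $Q$ and $d$ transitions on moves. There is an equivalent deterministic $c$-VTSA with at most $2^{|Q|(d+1)^{nc^2}}$ states, in which every move writes the state from which it is made. It can be computed in time polynomial in this number, $|\Sigma|$ and the size of $M$.
\end{prop}
\begin{pf}
The \emph{trace} of a run on an edge is the sequence of transitions that it uses at the crossings of this edge. The \emph{profile} of a run is the pair $(q,f)$, where $q$ is its last state and $f$ maps each slot of the current cell to the trace on the edge along which the slot points. Empty slots are mapped to $\varepsilon$. There are at most $|Q|(d+1)^{nc^2}$ profiles. Let $P_w$ be the set of profiles of all runs on $w$. It determines whether $w\in L(M)$, and it will be the state reached on $w$.

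If $a$ is internal or a move that creates a cell, then $P_{wa}$ is obtained directly from $P_w$ and $\delta$. So let $w=xa'y$, and let $a$ be a move of type $(b,i)$ that is linked to the displayed $a'$. Suppose that $a'$ crosses the edge $e$ from $v$ to $u$. The deterministic automaton is in state $P_w$ and reads $P_x$. We claim that $P_{wa}$ consists of the pairs
\[
 \bigl(q',\ g[(b,i-2)\mapsto\varepsilon,\ (b,i)\mapsto\theta\tau'\tau]\bigr)
\]
for which there are $(p,g)\in P_x$ and $(q,f)\in P_w$ such that
\begin{itemize}
\item $g(b,i-2)=\theta$ and $f(b,i-1)=\theta\tau'$, where $\tau'$ is a transition from $p$, and
\item $\tau$ is a transition from $q$ to $q'$ on $a$ that reads the symbol written by $\tau'$.
\end{itemize}
The word $y$ stays on the $u$-side of $e$. Hence every profile in $P_{wa}$ has this form, as the restrictions of its run to $x$ and $w$ show.

Conversely, let $\rho$ and $\sigma$ be runs on $x$ and $w$ with profiles $(p,g)$ and $(q,f)$. Every position of $w$ crosses $e$ or acts entirely on one side of $e$, and those on the $v$-side lie in $x$. Use the transitions of $\rho$ on the $v$-side and those of $\sigma$ everywhere else. At the crossings of $e$, both $\rho\tau'$ and $\sigma$ use $\theta\tau'$. Therefore any two consecutive transitions are consecutive in $\rho\tau'$ or in $\sigma$, and the first transition starts in an initial state. All crossings of any one edge are taken from the same run, so the symbols read are correct. We obtain a run on $w$ that ends in $q$ and has the traces of $\rho$ on the edges of the $v$-side. Appending $\tau$ gives the required profile.
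\qed\end{pf}

We view a word as a structure with the successor relation, a predicate for each letter, and the relation $\link$.

\begin{prop}\label{P Closure}
The languages of $c$-VTSAs over $(c,n)$-alphabets include the regular languages. They are effectively closed under Boolean operations, concatenation, star, and letter-to-letter morphisms that preserve internal letters and types. They are effectively the MSO-definable languages.
\end{prop}
\begin{pf}
Regular languages, unions and morphisms are immediate, and complements follow from Proposition~\ref{P Det}. By Proposition~\ref{P Factor}, an automaton can be simulated on a factor of the input if every symbol that does not arrive through a young slot is replaced by $\bot$. So it suffices to know the young slots of the current cell. This set is emptied at the start of each factor and is written at every move. After a move through a young slot it is restored from the symbol read and updated. After any other move, only the slot just set is young. This gives concatenation and star.

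The existence of an accepting run is expressible in MSO. The converse is the usual induction on formulas, with free variables coded in the letters. The atom $x\link y$ is checked by writing a mark at $x$ and reading it at $y$.
\qed\end{pf}

\section{Propositional Dynamic Logic over $c$-VTSAs}\label{S Logic}

The formulas of $\pdl[c,n]$ over a $(c,n)$-alphabet $\Sigma$ are given by
\[
 \varphi\ ::=\ \true\ \mid\ p\ \mid\ \neg\varphi\ \mid\ \varphi\vee\varphi\ \mid\ \diam{M}\varphi .
\]
Here $p$ is an atomic proposition, and $M$ is a $c$-VTSA over $\Sigma$ enlarged by finitely many \emph{tests} $\psi?$, where each $\psi$ is a previously built formula. Tests are internal letters. We call $\diam{M}\varphi$ a \emph{diamond} and put $\bokz{M}\varphi=\neg\diam{M}\neg\varphi$. Regular programs need no separate clause, since every finite automaton is a $c$-VTSA.

A \emph{Kripke structure} consists of a set of worlds, a binary relation for each letter of $\Sigma$, and a set of worlds for each atomic proposition. A test $\psi?$ denotes the identity on the worlds that satisfy $\psi$, and a word denotes the composition of the relations of its letters. A world satisfies $\diam{M}\varphi$ if some word of $L(M)$ relates it to a world that satisfies $\varphi$.

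The \emph{satisfiability problem} of $\pdl[c,n]$ asks, given $\Sigma$ and $\varphi$, whether $\varphi$ holds at some world of some Kripke structure. The size $|\varphi|$ includes the alphabet and all automata. The numbers $c$ and $n$ are constants. By $c$-\EXP{} we mean deterministic time bounded by a tower of $c$ exponentials applied to a polynomial.

\section{$c$-EXPTIME-Completeness of $\pdl[c,n]$}\label{S Main}

\subsection{The upper bound}

We first solve games on tree stacks. A \emph{$c$-game} has a finite set $P$ of states, each owned by Eve or Adam, an initial state, a set $F\subseteq P$, and finitely many rules of two kinds.
\begin{itemize}
\item A \emph{local rule} $(p,S,p')$ empties the slots in the set $S$ at the current cell and changes the state from $p$ to $p'$.
\item A \emph{move rule} $(p,(b,i),h)$, with $h\colon P\cup\{\bot\}\to P$, makes a move of type $(b,i)$ from state $p$. The new state is $h(\bar p)$ if the move is linked to a move made from state $\bar p$, and $h(\bot)$ if it creates a cell.
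\end{itemize}
A play starts with the initial tree stack. The owner of the current state chooses a rule, and loses if there is none. Eve wins an infinite play if it visits $F$ infinitely often. The \emph{size} of the game is its number of states and rules.

\begin{lem}\label{L Reduce}
Let $c\geq2$. From a $c$-game $G$ of size $N$ one can compute, in time $2^{O(N)}$, a $(c-1)$-game $G'$ such that Eve has a winning strategy in $G$ if and only if she has one in $G'$.
\end{lem}
\begin{pf}
Let $p_t$ be the state after step $t$ of a play. An \emph{excursion} is an interval $[t,r]$ of steps such that $t\link r$ and step $r$ has index $c$. We call step $r$ a \emph{return}. Between $t$ and $r$ the play stays on one side of the edge crossed, and after $r$ it never visits that side again. So if $[t',r']$ is another excursion with $t<t'<r$, then $r'<r$. Thus excursions are nested or disjoint.

\emph{Normalization.} We may assume that
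\begin{equation}\label{E Faithful}
 \text{if $[t,r]$ is an excursion and one of $p_t,\ldots,p_{r-1}$ is in $F$, then $p_r\in F$.}
\end{equation}
To achieve this, keep a bit for each slot of the current cell that tells whether $F$ has been visited since the slot was set. When a move re-enters a cell, the bits of its old slots are recovered from the state in which the cell was left, and all of them are switched on if the bit of the slot just used is on. With one more bit, add to $F$ the states reached by a return through a slot whose bit is on. Since excursions are nested or disjoint, the enlarged set satisfies (\ref{E Faithful}). If the original $F$ is visited finitely often, only finitely many excursions contain such a visit. Hence every play keeps its winner. The size grows by a constant factor.

\emph{The game $G'$.} Its main states are pairs $(p,\kappa)$, which inherit their owner and their membership in $F$ from $p$. For each $b\in[n]$, the entry $\kappa(b)$ is empty or a pair in $P\times2^P$. It stands for slot $(b,c-1)$ of the current cell. Accordingly, $\kappa$ is empty in the initial cell and in new cells, and on re-entering a cell it is recovered from the state in which that cell was left. The owner of $p$ chooses a rule of $G$, which is executed as follows, using intermediate states outside $F$.
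\begin{itemize}
\item[(a)] Local rules and moves of index less than $c-1$ act as in $G$. Emptying slot $(b,c-1)$ means emptying $\kappa(b)$.
\item[(b)] For a rule $(p,(b,c-1),h)$, Eve announces a set $R\subseteq P$. Adam may \emph{accept} some $p'\in R$. Then no move is made, slot $(b,c-2)$ is emptied, and the state becomes $(p',\kappa)$. Or he may \emph{challenge}. Then the move is made as in $G$, and $\kappa(b)$ of the cell entered is set to $(p,R)$.
\item[(c)] For a rule $(p,(b,c),h)$ with $\kappa(b)=(\bar p,R)$, the play ends, and Eve wins exactly if $h(\bar p)\in R$. If $\kappa(b)$ is empty, then $\kappa$ and all slots of the current cell are emptied and $p$ is replaced by $h(\bot)$.
\end{itemize}
This is a $(c-1)$-game, and it can be written down in time $2^{O(N)}$.

A \emph{shadow} of a finite play $\pi$ of $G$ is obtained as follows. Replace every maximal excursion $[t,r]$ by an instance of (b) in which Eve announces a set that contains $p_r$ and Adam accepts $p_r$. Replace every remaining move of index $c-1$ by some announcement and a challenge.

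After an excursion of sort $b$, the part of the tree stack that is reachable through slots is as it was before, except that slot $(b,c-2)$ of the current cell is empty. By induction on the length of $\pi$, a shadow is therefore a play of $G'$ that ends in the same state of $G$ as $\pi$. Moreover, the parts of the two tree stacks that are reachable through slots of index less than $c-1$ agree, where each nonempty slot $(b,c-1)$ is represented by the pair stored at the challenge that set it. In particular, a rule of index $c$ is a return after $\pi$ exactly if it ends the shadow by (c). The state $h(\bar p)$ tested there is the state after the return.

\emph{only-if:} Let $\sigma$ be a winning strategy in $G$. In $G'$, Eve maintains a play $\pi$ consistent with $\sigma$ of which the current play is a shadow, and she chooses rules as $\sigma$ does. In case (b) she considers all excursions that start with the chosen rule and extend $\pi$ consistently with $\sigma$. She announces the set of their last states. If Adam accepts, she appends a corresponding excursion to $\pi$. If he challenges, she appends only the move.

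If the play ends by (c), then $\pi$ followed by the return shows that $h(\bar p)$ was announced. Eve is never stuck, because she is not stuck in $\pi$. If the play is infinite, the plays $\pi$ converge to an infinite play consistent with $\sigma$. It visits $F$ infinitely often, and by (\ref{E Faithful}) so does the play of $G'$.

\emph{if:} Let $\sigma'$ be a winning strategy in $G'$. In $G$, Eve maintains a shadow of the current play that is consistent with $\sigma'$, and she chooses rules as $\sigma'$ does. At a move of index $c-1$ she appends the announcement of $\sigma'$ and a challenge. At a return linked to step $t$, the shadow would end by (c). Since $\sigma'$ is winning, the new state belongs to the set announced at $t$. She cuts the shadow back to that announcement and lets Adam accept the new state.

Again Eve is never stuck. In an infinite play each step lies in only finitely many excursions. Hence the shadows converge to an infinite play consistent with $\sigma'$, in which the maximal excursions are contracted. Its main states project to a subsequence of the states of the play of $G$, which therefore visits $F$ infinitely often.
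\qed\end{pf}

A $1$-game has no links, so it is a finite B\"uchi game and can be solved in polynomial time. Applying the lemma $c-1$ times gives the following.

\begin{prop}\label{P Games}
Whether Eve wins a given $c$-game is decidable in $(c-1)$-fold exponential time, and in polynomial time for $c=1$.
\end{prop}

Now fix a formula $\varphi$. Let $\Phi$ be the set of its subformulas, including those inside tests. An \emph{atom} is a subset of $\Phi$ that respects $\true$, $\neg$ and $\vee$. A sequence $X_ia_{i+1}X_{i+1}\cdots a_jX_j$ of atoms and letters \emph{witnesses} $\diam{M}\psi$ if $\psi\in X_j$ and $M$ accepts a word $u_ia_{i+1}u_{i+1}\cdots a_ju_j$ in which each $u_l$ is a sequence of tests of formulas in $X_l$.

The following game $H(\varphi)$ is in the style of the focus games of \cite{LS01}. Eve first names an atom $X_0$ that contains $\varphi$. In round $j\geq0$, Adam names a diamond in $X_j$, which becomes the \emph{task}. If $j>0$ he may instead pass and keep the old task. Then Eve either stops or names a letter $a_{j+1}\in\Sigma$ and an atom $X_{j+1}$. A finite play is \emph{bad} if
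\begin{itemize}
\item[(i)] some segment $X_i\cdots X_j$ witnesses a diamond in $\Phi\setminus X_i$, or
\item[(ii)] Eve has stopped in round $j$, the last task was named in round $i$, and $X_i\cdots X_j$ does not witness it.
\end{itemize}
Eve wins a play without bad prefixes if she stops, or Adam cannot move, or Adam names tasks infinitely often. She loses all other plays. The next lemma holds for arbitrary languages as programs.

\begin{lem}\label{L Sat}
The formula $\varphi$ is satisfiable if and only if Eve has a winning strategy in $H(\varphi)$.
\end{lem}
\begin{pf}
\emph{only-if:} Eve walks through a model and names the set of formulas of $\Phi$ that hold at the current world. Whenever a task is named, she fixes a path that makes it true. She follows this path and stops at its end, unless a new task is named first. No bad play arises, and every infinite play contains infinitely many tasks.

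\emph{if:} Take as worlds the finite plays that are consistent with a winning strategy and end with an atom. Let $X(\pi)$ be the last atom of $\pi$. An $a$-edge leads from $\pi$ to each world that extends $\pi$ by one round in which Eve names $a$. A proposition holds at $\pi$ if it lies in $X(\pi)$.

We show by induction that $\psi\in\Phi$ holds at $\pi$ exactly if $\psi\in X(\pi)$. Only diamonds need an argument. By the induction hypothesis, a diamond $\psi$ holds at $\pi$ exactly if it is witnessed by the segment from $X(\pi)$ to $X(\pi')$ for some world $\pi'$ that has $\pi$ as a prefix. If so, then $\psi\in X(\pi)$ by (i). Conversely, if $\psi\in X(\pi)$, let Adam name $\psi$ and pass from then on. Eve must stop eventually, and by (ii) she has produced a witness.
\qed\end{pf}

\begin{prop}\label{P Upper}
Satisfiability of $\pdl[c,n]$ is in $c$-\EXP.
\end{prop}
\begin{pf}
Write plays of $H(\varphi)$ as words, with internal letters for atoms, for Adam's choices and for stopping. A $c$-VTSA $M_1$ detects (i) as follows. It writes $\bot$ until it guesses an atom $X_i$ and a diamond $\diam{M}\psi\in\Phi\setminus X_i$. From $X_i$ on it simulates $M$. It ignores Adam's letters, and on an atom it performs, in one step, any sequence of transitions of $M$ on tests of formulas in that atom. It accepts on reaching a final state of $M$ at an atom that contains $\psi$. The simulation is correct by Proposition~\ref{P Factor}. In the same way, a $c$-VTSA $M_2$ accepts the stopped plays in which the last task is witnessed.

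Both automata have polynomially many states and transitions on moves. By Proposition~\ref{P Det} they have deterministic equivalents of size $2^{|\varphi|^{O(1)}}$ that write their current states. Take the product of these with a finite automaton that remembers the last atom and whose turn it is. Its transitions are the rules of a $c$-game. We let bad plays end with a loss for Eve and the other stopped plays with a win. The set $F$ consists of the states in which a task has just been named. This game has size $2^{|\varphi|^{O(1)}}$ and is equivalent to $H(\varphi)$. Now apply Lemma~\ref{L Sat} and Proposition~\ref{P Games}.
\qed\end{pf}

\subsection{The lower bound}

Put $N_0=m$ and $N_{j+1}=2^{N_j}$. By \cite{CKS81}, every language in $c$-\EXP{} is accepted by an alternating Turing machine in space $N_{c-1}$, where $m$ is a polynomial in the input length that exceeds it. Fix such a machine and an input. We may assume that all computation paths halt and that every non-halting configuration has two successors. Configurations are words of length $N_{c-1}$ over an alphabet $\Delta\supseteq\{0,1\}$. The two successor relations are given by fixed regular languages $S_0,S_1$ over $\Delta\times\Delta$.

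We use a single sort. The letters of index $1$ are the pairs $(j,\lambda)$ with $0\leq j\leq c$ and $\lambda\in\Delta\times\Delta$. For $2\leq i\leq c$, the letters of index $i$ form the set $Y_i=\{0_i,1_i\}$.

A \emph{$0$-block} is a letter $(0,\lambda)$. For $j\in[c]$, a \emph{$j$-block} is a word $u=u_0\cdots u_r\,(j,\lambda)$ whose \emph{children} $u_0,\ldots,u_r$ are $(j-1)$-blocks and which satisfies the conditions below. In both cases the two components of $\lambda$ are the \emph{upper} and \emph{lower label} of the block. Let $\up(u)$ and $\low(u)$ be the words spelled by the upper and the lower labels of the children of $u$. The conditions are:
\begin{itemize}
\item If $j=1$, then $r=m-1$.
\item If $j<c$, then $\up(u)$ and $\low(u)$ are binary numerals with $\low(u)\equiv\up(u)+1\pmod{2^{r+1}}$.
\item If $j>1$, then $\up(u_0)$ has value $0$, and $\low(u_s)$ has value $0$ exactly for $s=r$.
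\end{itemize}
A \emph{row} is a $c$-block. The rows are accepted by a finite automaton of size $O(m)$. The \emph{address} of a $0$-block is its number among the children of its parent, counted from $0$. The address of a $j$-block $u$ with $1\leq j<c$ is the value of $\up(u)$.

Let $x$ be a nonempty concatenation of rows. Two $j$-blocks of $x$ are \emph{consecutive} if no $j$-block lies between them. They need not have the same parent. We call $x$ \emph{$j$-coherent} if $\low(u)=\up(u')$ for all consecutive $j$-blocks $u,u'$, in this order, and \emph{coherent} if it is $j$-coherent for all $j\in[c]$.

\begin{prop}\label{P Counters}
Let $j\in[c]$, and let $x$ be $i$-coherent for all $i\in[j-1]$. Then for $i\in[j]$ the children of every $i$-block of $x$ have the addresses $0,1,\ldots,N_{i-1}-1$, in this order.
\end{prop}
\begin{pf}
For $i=1$ this is the first condition. For $i>1$, the upper words of the children have length $N_{i-2}$ by induction. The first address is $0$. By $(i-1)$-coherence, each further address is one more than the preceding one. The sequence ends exactly when the next value would be $0$ modulo $2^{N_{i-2}}=N_{i-1}$.
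\qed\end{pf}

We check coherence by spending one sweep on each level of blocks. A \emph{$j$-chain of length $h\leq j$} in $x$ is a sequence $(v_1,v_1'),\ldots,(v_h,v_h')$ of pairs of blocks such that
\begin{itemize}
\item $v_1$ and $v_1'$ are children of consecutive $j$-blocks $u$ and $u'$, respectively, and the lower label of $v_1$ differs from the upper label of $v_1'$, and
\item $v_{g+1}$ and $v_{g+1}'$ are children of $v_g$ and $v_g'$, respectively, with different upper labels.
\end{itemize}
A nonempty chain is \emph{tight} if $v_h$ and $v_h'$ have the same address. The empty $j$-chain is tight if $x$ is $j$-coherent. Two words of equal length are equal exactly if they differ at no position. Hence, under the hypothesis of Proposition~\ref{P Counters},
\begin{equation}\label{E Tight}
 \begin{array}{l}
 \text{a $j$-chain of length $h<j$ is tight if and only if}\\
 \text{it has no tight extension of length $h+1$.}
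 \end{array}
\end{equation}
The \emph{code} of a $j$-chain of length $h<j$ is the word $xy_2\cdots y_{h+1}$ with $y_i\in Y_i^{|x|}$, in which the sweep $y_{g+1}$ uses the letter $1_{g+1}$ exactly on the two edges created by the last letters of $v_g$ and $v_g'$. The code determines the chain.

\begin{prop}\label{P Codes}
For $j\in[c]$, $1\leq h<j$ and $0\leq\ell<m$, one can compute in polynomial time deterministic $c$-VTSAs $C_{j,h}$ and $D_{j,\ell}$ that behave as follows on the words in $xY_2^*\cdots Y_c^*$, for every nonempty concatenation $x$ of rows.
\begin{itemize}
\item $C_{j,h}$ accepts exactly the codes of $j$-chains of length $h$.
\item $D_{j,\ell}$ accepts exactly the codes of those $j$-chains of length $j-1$ that can be extended by two $0$-blocks of address $\ell$.
\end{itemize}
\end{prop}
\begin{pf}
The automata check the number and the lengths of the sweeps as in Example~\ref{E Sweeps}. On every edge they write the list of all letters that have crossed it. During the last sweep they thus see the letters of all sweeps, edge by edge, from left to right or from right to left. It remains to check a regular property of this sequence. For $C_{j,h}$ the property does not depend on the input of the machine. The same holds for $D_{j,\ell}$ once the $0$-blocks of address $\ell$ are flagged, and a counter modulo $m$ supplies these flags in either direction. So $O(m)$ states suffice.
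\qed\end{pf}

Let $\mathcal D$ consist of these automata and of three deterministic finite automata $D_\exists$, $D_\forall$ and $D_{\mathrm{rej}}$. The latter test whether the lower word of the last row contains an existential, a universal or a rejecting state, where halting states count as neither existential nor universal. For $D\in\mathcal D$ let $\overline D$ be $D$ with complemented final states, and let $p_D$ be a proposition. Put
\[
 \varphi_{\mathrm{tree}}\ =\ \bokz{\Sigma^*}\bigwedge_{a\in\Sigma}\diam{a}\true\ \wedge\ \bigwedge_{D\in\mathcal D}\bigl(\bokz{D}p_D\wedge\bokz{\overline D}\neg p_D\bigr).
\]
Consider the paths that start at a world satisfying $\varphi_{\mathrm{tree}}$. Each of them can be prolonged by any letter, and $p_D$ holds at its end exactly if $D$ accepts its label. For $j\in[c]$ and $0\leq h<j-1$ define
\begin{align*}
 \vartheta_{j,j-1}\ &=\ \neg\bigvee_{\ell<m}p_{D_{j,\ell}},\\
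 \vartheta_{j,h}\ &=\ \neg\diam{Y_{h+2}^*}\bigl(p_{C_{j,h+1}}\wedge\vartheta_{j,h+1}\bigr),\\
 \varphi_{\mathrm{coh}}\ &=\ \vartheta_{1,0}\wedge\cdots\wedge\vartheta_{c,0}.
\end{align*}
Only indices $h+2\leq j\leq c$ occur here.

\begin{prop}\label{P Coherent}
Let a path start at a world satisfying $\varphi_{\mathrm{tree}}$ and be labeled by a nonempty concatenation $x$ of rows. Then $\varphi_{\mathrm{coh}}$ holds at its end if and only if $x$ is coherent.
\end{prop}
\begin{pf}
Suppose that $x$ is $i$-coherent for all $i<j$. We claim that $\vartheta_{j,h}$ holds at the end of a path labeled by the code of a $j$-chain of length $h$ in $x$ exactly if this chain is tight. This follows from (\ref{E Tight}) and Proposition~\ref{P Codes} by downward induction on $h$, starting with $h=j-1$. For $h=0$ it says that $\vartheta_{j,0}$ expresses $j$-coherence. So if $x$ is coherent, all conjuncts hold. Otherwise $\vartheta_{j,0}$ fails for the least $j$ such that $x$ is not $j$-coherent.
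\qed\end{pf}

Let $I$ be the set of rows whose lower word is the initial configuration with any number of blanks. For $d\in\{0,1\}$ let $R_d$ be the set of rows whose upper and lower words are related by $S_d$. These languages have finite automata of polynomial size. With a further proposition $\win$, let
\begin{align*}
 \varphi_{\mathrm{step}}\ &=\ \neg p_{D_{\mathrm{rej}}}\wedge\bigl(p_{D_\exists}\to\diam{R_0\cup R_1}\win\bigr)\wedge\bigl(p_{D_\forall}\to\diam{R_0}\win\wedge\diam{R_1}\win\bigr),\\
 \varphi\ &=\ \varphi_{\mathrm{tree}}\wedge\diam{I}\win\wedge\bokz{\Sigma^*}\bigl(\win\to\varphi_{\mathrm{coh}}\wedge\varphi_{\mathrm{step}}\bigr).
\end{align*}

\begin{lem}\label{L Lower}
The machine accepts its input if and only if $\varphi$ is satisfiable.
\end{lem}
\begin{pf}
Call a coherent word in $I(R_0\cup R_1)^*$ a \emph{history}. By Proposition~\ref{P Counters} and $c$-coherence, the lower words of its rows have length $N_{c-1}$ and form an initial part of a computation path. Call a history \emph{successful} if the machine accepts from its last configuration.

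\emph{only-if:} Take the tree $\Sigma^*$ as the Kripke structure. Let $p_D$ hold at the words in $L(D)$, and let $\win$ hold at the successful histories. Any two words of length $N_{c-1}$ over $\Delta$ are the upper and lower words of a coherent row. Concatenating such rows preserves $j$-coherence for $j<c$, because the last $j$-block of a row has lower value $0$ and the first has upper value $0$. Hence there is a history with one row, and every step of the machine can be appended to a history. By Proposition~\ref{P Coherent}, $\varphi$ holds at $\varepsilon$.

\emph{if:} Consider a path from a world satisfying $\varphi$ to a world satisfying $\win$, with a label in $I(R_0\cup R_1)^*$. By Proposition~\ref{P Coherent} its label is a history. By $\varphi_{\mathrm{step}}$, its last configuration is not rejecting, and the path extends to another such path for one successor of an existential configuration and for both successors of a universal one. Induction over the finite computation tree shows that the history is successful. The conjunct $\diam{I}\win$ provides such a path for the initial configuration.
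\qed\end{pf}

The formula $\varphi$ is computable in polynomial time and uses one sort. Together with Proposition~\ref{P Upper}, this proves the main result.

\begin{thm}\label{T Main}
For all $c,n\geq1$, satisfiability of $\pdl[c,n]$ is $c$-\EXP-complete. The lower bound holds already for formulas without tests.
\end{thm}

\section{Multiple Context-Free Languages}\label{S MCFL}

A \emph{word graph} $(w,E)$ is a word with a binary relation $E$ on its positions. Its degree and tree-width are those of the undirected graph formed by $E$ and the successor relation. We show that word graphs of bounded degree and tree-width can be encoded by links after relabeling their positions. For a word over a $(c,n)$-alphabet, write $s\sim t$ if the same cell is current after the positions $s$ and $t$.

\begin{prop}\label{P Walk}
\textnormal{(a)} The relation $s\sim t$ is MSO-definable from the letters and links up to position $\max(s,t)$.

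\textnormal{(b)} Let $T$ be a tree whose edges are properly colored by $[n]$. Let $v_0,\ldots,v_m$ be a walk in $T$, with pauses allowed, that crosses no edge more than $c$ times. Consider a word whose $t$-th letter is internal if step $t$ is a pause, and has type $(b,i)$ if step $t$ is the $i$-th crossing of an edge of color $b$. Then $s\sim t$ if and only if $v_s=v_t$.
\end{prop}
\begin{pf}
(a) The next position after $s$ with the same current cell is $s+1$ if that letter is internal, and it is $t$ if $s+1\link t$. Otherwise there is none. Now take the generated equivalence relation.

(b) By induction, the tree stack is isomorphic to the visited part of $T$. A first crossing leads to an unvisited node, and a letter of index $1$ creates a cell. A later crossing finds the slot set by the previous one, since no other edge of color $b$ meets the node.
\qed\end{pf}

\begin{prop}\label{P Relabel}
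For every alphabet $A$ and all $k,d\geq1$ there are a $(c,n)$-alphabet $\Sigma$, for suitable $c$ and $n$, a letter-to-letter morphism $\mu\colon\Sigma^*\to A^*$, and an MSO formula $\eta(x,y)$ with the following property. For every word graph $(w,E)$ over $A$ of tree-width at most $k$ and degree at most $d$, there is $w'\in\mu^{-1}(w)$ in which $\eta$ defines $E$.
\end{prop}
\begin{pf}
The vertices of a connected graph of tree-width at most $k$ and degree at most $d$ can be partitioned into bags of size at most $\beta=9(k+1)d$ that form the nodes of a tree $T$, so that every edge lies inside a bag or joins adjacent bags \cite{DO95,Wood09}. Let $v_t$ be the bag of position $t$, and let $v_0=v_1$. This walk visits all bags, and it enters and leaves each of them at most $\beta$ times. Thus $T$ has degree at most $2\beta$, and no edge is crossed more than $2\beta$ times. Take $c=n=2\beta$, color $T$ properly, and assign types as in Proposition~\ref{P Walk}(b).

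The $t$-th letter of $w'$ records its type, the $t$-th letter of $w$, and the number of $t$ within its bag. For each $(t,t')\in E$ it also records the number of $t'$ within its bag and, if the bags differ, the color of the edge between them. Equality of bags is the relation $\sim$. Two bags are joined by an edge of color $b$ exactly if some move of sort $b$ leads from one to the other. So $E$ is defined by a fixed MSO formula.
\qed\end{pf}

In a \emph{multiple context-free grammar} \cite{SMFK91}, nonterminals derive tuples of words. A rule builds a tuple by concatenating terminals and the components of its arguments, each component being used at most once. We use two known facts.
\begin{itemize}
\item[(F1)] A class of graphs of bounded degree with a decidable MSO theory has bounded tree-width \cite{See91,CE12}.
\item[(F2)] The words underlying an MSO-definable class of word graphs of bounded tree-width form a multiple context-free language. Such a class is generated by a hyperedge replacement grammar \cite{CE12}, and the string languages of these grammars are multiple context-free \cite{EH91,Weir92}; see also \cite{ABSSZ25}.
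\end{itemize}

\begin{thm}\label{T MCFL}
The following are equivalent for a language $L$.
\begin{enumerate}
\item $L$ is multiple context-free.
\item $L$ is the image, under a letter-to-letter morphism, of the language of a $c$-VTSA over a $(c,n)$-alphabet, for some $c$ and $n$.
\item $L$ is the set of words underlying an MSO-definable class of word graphs that has bounded degree and a decidable MSO theory.
\end{enumerate}
\end{thm}
\begin{pf}
(3)$\Rightarrow$(1) follows from (F1) and (F2).

(2)$\Rightarrow$(3): Let $L=\mu(L(M))$, and consider the word graphs $(\mu(w),\link)$ for $w\in L(M)$. Their degree is at most $4$. Emptiness of $c$-VTSAs is decidable by Theorem~\ref{T Main}, so their MSO theory is decidable by Proposition~\ref{P Closure}. To define the class, guess $w$ and an accepting run, and state that $E$ is the link relation of $w$. For this, require that $(s,t)\in E$ holds exactly if $t$ has some type $(b,i)$, position $s$ is the last move of type $(b,i-1)$ before $t$ that enters the cell left by $t$, and no move of type $(b,i)$ leaves that cell in between. Cells are compared by Proposition~\ref{P Walk}(a), using $E$ on the positions before $t$. By induction on $t$, only the link relation meets this requirement.

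(1)$\Rightarrow$(2): The empty word can be treated separately. We may assume that each rule uses every component of its arguments exactly once \cite{SMFK91}. Next, eliminate the subderivations that yield only empty words. Then compose each chain of terminal-free rules with one argument into the rule below it, which is possible because such chains induce only finitely many maps. Now every rule with fewer than two arguments contains a terminal.

Given a derivation tree of $w$, assign a position $o(\nu)$ to each node $\nu$. If the rule at $\nu$ contains a terminal, take the position of its first terminal. Otherwise take the position assigned to the leftmost leaf below the second child of $\nu$. Every position is assigned to at most two nodes. Let $E$ join $o(\nu)$ to the positions produced by the rule at $\nu$ and to $o(\nu')$ for each child $\nu'$. The degree of $(w,E)$ is bounded in terms of the grammar.

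Let $W_\nu$ be the set of positions produced in the subtree of $\nu$. It is a union of boundedly many intervals. It contains the positions assigned to the nodes of the subtree and to at most one other node. Hence boundedly many edges leave $W_\nu$. Put into the bag of $\nu$ the positions produced at $\nu$ and the endpoints of the edges that leave $W_\nu$ or leave $W_{\nu'}$ for a child $\nu'$. This is a tree decomposition of bounded width.

Since the degree is bounded, a finite labeling of the positions can specify the derivation nodes that they carry and the role of every edge of $E$. The left-to-right order of the terminals produced is MSO-definable in a derivation tree, because a finite-state walk on the tree lists them in order \cite{Weir92}. So there is an MSO sentence $\psi$ stating that some labeling describes a derivation tree whose terminals are the positions of the word, with the right letters and in the right order. Every model of $\psi$ has its word in $L$, and every word in $L$ underlies a model of bounded degree and tree-width. Take $\mu$ and $\eta$ from Proposition~\ref{P Relabel} and substitute $\eta$ for $E$ in $\psi$, reading letters through $\mu$. By Proposition~\ref{P Closure} the result defines the language of a $c$-VTSA, and its image under $\mu$ is $L$.
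\qed\end{pf}

\section{Propositional Dynamic Logic over Multi-Stack Automata}\label{S Stacks}

The labels in Proposition~\ref{P Relabel} may depend on the whole word. If the tree can be built while the word is read, no relabeling is needed.

Let $\Sigma$ now be a multi-stack alphabet as in \cite{LMP07}. Each letter is internal, or it is a call or a return of one of finitely many stacks, and calls are matched with returns separately for each stack. An \emph{MVPA} is defined as in Definition~\ref{D VTSA}, with this matching in place of the links. Let $Z\subseteq\Sigma^*$ be regular and closed under taking factors. The programs of $\pdl(Z)$ are regular expressions and MVPAs, both with tests, where an MVPA accepts only words that lie in $Z$ once their tests are deleted. If $Z$ is the set of $k$-phase words, this is the logic of \cite{GN07}.

For $w=a_1\cdots a_m$, let $E_Z(w)$ be the set of matching pairs $(s,t)$ with $a_s\cdots a_t\in Z$. We say that $Z$ has \emph{bounded online width} if there are a tree $T$ of bounded degree, a number $d\geq1$, and a map $h$ from $\Sigma^+$ to the nodes of $T$ such that the following holds for every $w$. When each position $t$ is placed at $h(a_1\cdots a_t)$, distinct positions get distinct nodes, and each edge of $T$ separates the ends of at most $d$ edges of the word graph $(w,E_Z(w))$, successor edges included. The map $h$ need not be computable.

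\begin{thm}\label{T Online}
Let $Z$ be regular, closed under factors and of bounded online width. Then satisfiability of $\pdl(Z)$ is decidable.
\end{thm}
\begin{pf}
Let $c=2d$, and let $n$ bound the degree of $T$. We extend the game $H(\varphi)$. All its letters, including those of $\Sigma$, are now internal for the tree stack. We add a move of each type and an internal letter $\#$. Before naming a letter of $\Sigma$, Eve may play any sequence of these new letters. If she does so forever she loses, since no further task is named.

Let $w=a_1\cdots a_m$ be the letters of $\Sigma$ named so far. For $s<t\leq m$, put $(s,t)\in E$ if, between $a_{t-1}$ and $a_t$, Eve has played $\#$ in the cell in which she named $a_s$. A play is now also bad if $E\neq E_Z(w)$.

The relation $E$ is MSO-definable by Proposition~\ref{P Walk}(a). So is the condition $E=E_Z(w)$. Indeed, as $Z$ is closed under factors, $E_Z(w)$ is characterized by the following recursion on $t-s$. It contains $(s,t)$ exactly if $a_s$ is a call and $a_t$ a later return of the same stack, $a_s\cdots a_t\in Z$, and every call or return of this stack strictly between $s$ and $t$ has its partner in $E_Z(w)$ strictly between $s$ and $t$. If $E=E_Z(w)$, then $E$ gives the full matching of every factor of $w$ that lies in $Z$. So runs of MVPAs on such factors, and hence conditions (i) and (ii), can be expressed in MSO. By Propositions~\ref{P Closure} and~\ref{P Det}, the extended game can be turned into a $c$-game, which Proposition~\ref{P Games} solves.

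A winning strategy in the extended game yields one in $H(\varphi)$ by dropping the new letters. Conversely, Eve can add them to a winning strategy as follows. She starts at the node $h(a_1)$ of $T$. Before naming $a_t$ for $t>1$, she walks to the node of $s$ and plays $\#$ if there is a pair $(s,t)\in E_Z(a_1\cdots a_t)$. Then she walks to the node of $t$. In this round she crosses an edge of $T$ at most twice, and only if it separates $t$ from $t-1$ or from $s$. So no edge is crossed more than $2d$ times in total. She encodes her walk as in Proposition~\ref{P Walk}(b). Since distinct positions have distinct nodes, $E=E_Z(w)$ holds throughout. Lemma~\ref{L Sat} completes the proof.
\qed\end{pf}

\begin{rem}
Bounded tree-width of the graphs $(w,E_Z(w))$ would not suffice. Let $B_1$ and $B_2$ be the calls of two stacks, let $R$ be the returns of both, and let $Z=B_1^*B_2^*R^*$. The graphs have bounded path-width: scan each maximal factor in $R^*$, keeping the tops of both stacks and the ends of the two preceding factors of calls. For a morphism $g\colon B_1^*\to B_2^*$, a deterministic MVPA $M_g$ can accept the words $uvr$ in which $v=g(u)$ and $r$ empties both stacks, popping each letter of $u$ together with its image. Complementing within $Z$, the formula
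\[
 \diam{B_1^+B_2^*}\bigl(\diam{R^*}p\wedge\diam{R^*}p'\bigr)\ \wedge\ \bokz{\overline{M_g}}\neg p\ \wedge\ \bokz{\overline{M_{g'}}}\neg p'
\]
is satisfiable exactly if $g(u)=g'(u)$ for some $u\neq\varepsilon$. This is Post's correspondence problem, which is undecidable for sufficiently large fixed alphabets.
\end{rem}

Finally, suppose that every letter carries a \emph{phase number} in $[k]$, and that returns with the same number belong to the same stack. Let $Z_k$ be the set of words in which the phase numbers do not decrease. All these words have at most $k$ phases. Conversely, a word with $k'$ phases over $r$ stacks can be numbered in this way from left to right, using $k'r$ numbered copies of its letters. The Kripke structures remain arbitrary, so their paths may have unboundedly many phases.

\begin{thm}\label{T Phases}
For every $k$ and every multi-stack alphabet with phase numbers in $[k]$, satisfiability of $\pdl(Z_k)$ is decidable.
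\end{thm}
\begin{pf}
We show that $Z_k$ has bounded online width, using the stack trees of \cite{LMP07}; compare the tree-width bound in \cite{MP11}. Let $T$ be the infinite binary tree. Position $1$ is placed at the root. Position $t>1$ is the right child of $s$ if $(s,t)\in E_{Z_k}(w)$, and it is the left child of $t-1$ if there is no such $s$. This placement is injective and depends only on $a_1\cdots a_t$.

Consider the edge above a position $z>1$. It separates $z$ and its descendants from the other positions, so it separates at most one pair in $E_{Z_k}(w)$. Call $t$ a \emph{change} if $t-1$ and $t$ lie on different sides. The first change is $z$. Every other change $t$ is a right child and lies on the same side as its matching call. After the next decrease of the phase number behind $z$ there are no changes, because all positions from then on descend from the position just before the decrease.

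Let $t_1<\cdots<t_l$ be the changes after $z$ that have a given phase number, and let $s_1,\ldots,s_l$ be their calls. They all belong to one stack. The positions $t_i,\ldots,t_{i+1}-1$ lie on one side and $s_{i+1}$ lies on the other. Hence $s_{i+1}<t_i$, and so $s_{i+1}<s_i$ because the matching of one stack is nested. Thus the positions $s_l<\cdots<s_1<t_1-1$ alternate between the sides, and there are at least $l$ changes before $t_1$. Each phase number therefore at most doubles the number of changes. So $d=2^k+1$ suffices, and Theorem~\ref{T Online} applies.
\qed\end{pf}

\end{document}
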